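\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\risk}{\mathcal{R}_\epsilon}
\newcommand{\loss}{\ell_\epsilon}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{On the Derandomization of Robust Binary Classifiers:\\ A Counting Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized predictions are a popular defense against adversarial attacks.
Gnecco Heredia, Pydi, Meunier, Negrevergne and Chevaleyre proved that, with two
classes, the adversarial risk of a probabilistic classifier is at least the
average risk of its deterministic threshold classifiers, with equality when the
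classifier is continuous or finitely valued. In this paper, we prove their
theorem in one paragraph, by counting how many of $n$ thresholds an attacker can
fool. The argument uses linearity of expectation and the definition of the
Riemann integral. It needs no layer-cake formula, no Fubini--Tonelli theorem and
no analysis of ties. It gives equality without either regularity assumption, and
shows that $n$ thresholds reproduce the risk to within $1/n$.
\end{abstract}

\section{Introduction}

Small perturbations of an input can change the prediction of an accurate
model~\cite{szegedy}. One response is to predict at random, by injecting
noise~\cite{pinot19} or by drawing a model from an ensemble~\cite{pinot20}.
Gnecco Heredia et al.~\cite{source} showed that, with two classes, any such
defense is matched by a deterministic one. Let $\bh(x)$ be the probability of
predicting the label $1$, let $h^\alpha=\ind{\bh>\alpha}$, and let $\risk$ be the
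adversarial risk. Their main theorem~\cite[Section~4.1]{source} states that
\begin{equation}\label{eq:source}
  \risk(\bh)\;\ge\;\int_0^1\risk(h^\alpha)\,d\alpha\;\ge\;\inf_\alpha\risk(h^\alpha),
\end{equation}
and that the first inequality is an equality if $\bh$ is continuous or takes
finitely many values. Their proof combines the layer-cake formula, Tonelli's
theorem and a lemma that moves a supremum through an indicator.

The closest earlier result is the coarea formula of Bungert, Garc\'ia Trillos and
Murray~\cite{bungert}. They write the risk for open balls as the standard risk
plus a nonlocal total variation, and their formula yields equality in
\eqref{eq:source} in that model. Garc\'ia Trillos, Jacobs and
Kim~\cite[Corollary~2.13]{gjk} use level sets in the same way to round optimal
classifiers for closed balls. More recently, Hanneke and Shaeiri~\cite{hanneke}
read the robust error of a threshold rule off the extreme scores on the
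perturbation set. Another line of work expresses optimal risks as packing
problems~\cite{graph,zhang}. There, total unimodularity shows that the
deterministic and randomized optima agree for two classes and countably supported
data~\cite[Corollary~4.4]{zhang}. This compares optimal values and does not give
\eqref{eq:source} for a prescribed $\bh$.

How much of this machinery does \eqref{eq:source} require? We show that counting
suffices. Our contribution is the proof; in view of~\cite{bungert,gjk}, we do not
claim the integral identity as new.
\begin{itemize}
  \item \textbf{A counting proof:} Among $n$ threshold classifiers, the subsets
  fooled by different perturbations of a point are nested. Counting the largest
  subset proves \eqref{eq:source}, with equality in the first step for every
  $\bh$. The proof is in Section~\ref{sec:proof}, and Section~\ref{sec:compare}
  compares it with the layer-cake argument.
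  \item \textbf{Finitely many thresholds:} The same count bounds the error of any
  grid with one threshold in each of $n$ equal cells by $1/n$, whatever the data,
  classifier and budget. Section~\ref{sec:apps} applies this to ensembles and
  noise injection.
\end{itemize}

\paragraph{Notation:} We write $[n]=\{1,\dots,n\}$, $\#F$ for the size of a
finite set $F$, and $\ind{C}$ for the indicator of a statement $C$. We say that
$a$ is \emph{within $c$} of $b$ if $|a-b|\le c$.

\section{Preliminaries}

\subsection{Adversarially Robust Binary Classification}

The setting is that of~\cite{source}. Inputs lie in $\cX\subseteq\mathbb{R}^d$,
and data are drawn from a probability measure $\rho$ on $\cX\times\{0,1\}$, which
we take to be complete. Given a norm and a budget $\epsilon\ge0$, the attacker
may replace $x$ by any point of
$B_\epsilon(x)=\{x'\in\cX:\|x'-x\|\le\epsilon\}$.

A \emph{probabilistic classifier} is a map $\bh:\cX\to[0,1]$. On input $x'$ it
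predicts $1$ with probability $\bh(x')$, so it misses the label $y$ with
probability $|\bh(x')-y|$. Its \emph{adversarial loss} and \emph{adversarial
risk} are
\begin{equation}\label{eq:risk}
  \loss((x,y),\bh)=\sup_{x'\in B_\epsilon(x)}|\bh(x')-y|,
  \qquad
  \risk(\bh)=\mathbb{E}_{(x,y)\sim\rho}\big[\loss((x,y),\bh)\big].
\end{equation}

\subsection{Threshold Classifiers}

A \emph{deterministic classifier} is one with values in $\{0,1\}$. Its
adversarial loss is $1$ if some $x'\in B_\epsilon(x)$ \emph{fools} it, that is,
receives a label other than $y$, and is $0$ otherwise. The \emph{threshold
classifiers} of $\bh$ are the deterministic classifiers
$h^\alpha(x)=\ind{\bh(x)>\alpha}$ for $\alpha\in[0,1]$.

\begin{remark}[Measurability]\label{rem:meas}
Like the statement \eqref{eq:source} itself, we presuppose that the risks of
$\bh$ and of the $h^\alpha$ are defined. We assume nothing else about $\bh$.
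Appendix~\ref{app:meas}, which the proof does not use, recalls why this holds for
Borel classifiers and shows that it is enough for $\risk(\bh)$ to be defined.
\end{remark}

\section{From Probabilistic to Deterministic Classifiers by Counting}

In this section, we prove the theorem, compare the proof with the known one, and
apply it to two families of classifiers.

\subsection{Counting the Fooled Threshold Classifiers}\label{sec:proof}

\begin{theorem}\label{thm:main}
Let $\bh:\cX\to[0,1]$ be a probabilistic classifier. For every $n\ge1$ and every
choice of thresholds $\alpha_k\in[\frac{k-1}{n},\frac{k}{n}]$, $k\in[n]$,
\begin{equation}\label{eq:grid}
  \bigg|\frac1n\sum_{k=1}^n\risk(h^{\alpha_k})-\risk(\bh)\bigg|\le\frac1n .
\end{equation}
Consequently,
\begin{equation}\label{eq:main}
  \risk(\bh)=\int_0^1\risk(h^\alpha)\,d\alpha\;\ge\;\inf_\alpha\risk(h^\alpha).
\end{equation}
\end{theorem}

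\begin{proof}
Fix $(x,y)$. For $x'\in B_\epsilon(x)$, let
$F(x')=\{k\in[n]:h^{\alpha_k}(x')\ne y\}$ index the classifiers that $x'$ fools.
If $\alpha_k<\bh(x')$ for exactly $m$ indices $k$, then
\[
  \frac{m-1}{n}\le\bh(x')\le\frac{m+1}{n}
  \qquad\text{and}\qquad
  F(x')=\begin{cases}\{1,\dots,m\}&\text{if }y=0,\\
                     \{m+1,\dots,n\}&\text{if }y=1.\end{cases}
\]
So $\#F(x')$ is within $1$ of $n|\bh(x')-y|$, and the sets $F(x')$ are nested.
The union of nested subsets of $[n]$ is the largest of them, hence
\begin{equation}\label{eq:count}
  \sum_{k=1}^n\loss((x,y),h^{\alpha_k})
  =\#\bigcup_{x'\in B_\epsilon(x)}F(x')
  =\max_{x'\in B_\epsilon(x)}\#F(x'),
\end{equation}
which is within $1$ of $\sup_{x'}n|\bh(x')-y|=n\,\loss((x,y),\bh)$. Dividing by
$n$ and taking expectations gives \eqref{eq:grid}. Each $\alpha_k$ is arbitrary
in its cell, so the upper and lower Darboux sums of
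$\alpha\mapsto\risk(h^\alpha)$ on these cells are both within $1/n$ of
$\risk(\bh)$. Letting $n\to\infty$ gives integrability and \eqref{eq:main}.
\end{proof}

Equation \eqref{eq:main} contains \eqref{eq:source} and both of its equality
cases. An integrable function on $[0,1]$ cannot exceed its mean everywhere, so
there is also a threshold $\alpha_*$ with $\risk(h^{\alpha_*})\le\risk(\bh)$.

\begin{remark}[Origins of the ingredients]
That nested classifiers can be fooled simultaneously appears in the example on
parallel decision boundaries in~\cite[Section~3]{source}, though it is not used
there to prove \eqref{eq:source}. In the language of that paper,
\eqref{eq:count} says that a uniform ensemble of threshold classifiers has zero
matching penny gap. Computing a local maximum one level at a time is the
threshold decomposition of signal processing and mathematical
morphology~\cite{wendt,heijmans}. Passing from finitely many levels to an
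integral by uniform approximation is also classical, for instance in the theory
of the Choquet integral~\cite{schmeidler}.
\end{remark}

\subsection{Comparison with the Layer-Cake Argument}\label{sec:compare}

The layer-cake argument treats all thresholds at once. It can be written more
briefly than in~\cite{source}, but it still has to justify the two exchanges
below. The proof above makes neither.

\paragraph{Exchanging a supremum and an indicator.}
The identity $\ind{\sup g\ge\alpha}=\sup\ind{g\ge\alpha}$ fails when the supremum
equals $\alpha$ and is not attained. One must therefore settle for an inequality,
assume attainment, or show that such ties are negligible. This is the reason for
the auxiliary lemma in~\cite{source}, for its separate computations with $>$ and
$\ge$, and for its regularity assumptions. Even continuity does not ensure
attainment when $\cX$ is not closed: take $\cX=(0,1)$, $\epsilon=1$, $g(x)=x/2$
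and $\alpha=1/2$. In \eqref{eq:count} we maximize an integer between $0$ and $n$,
so the maximum is always attained and ties need no attention.

\paragraph{Exchanging two integrals.}
Moving the integral over $\alpha$ past the expectation calls for Tonelli's
theorem with a check of joint measurability, or for its consequence
$\mathbb{E}[Z]=\int_0^1\mathbb{P}(Z>\alpha)\,d\alpha$ for $0\le Z\le1$. We move
only a finite sum past the expectation. The formula for $\mathbb{E}[Z]$ is then
an output of the proof, being the case $\epsilon=0$, $y\equiv0$ of
\eqref{eq:main}.

\medskip
The proof uses only that the expectation is linear, monotone and preserves
constants, and that $B_\epsilon(x)$ is nonempty. It thus holds word for word for
arbitrary nonempty perturbation sets, and even for finitely additive $\rho$, for
which Tonelli's theorem is not available.

\subsection{Applications: Voting Rules and Randomized Smoothing}\label{sec:apps}

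The two applications below are those of~\cite[Section~4.2]{source}. The count
gives them in finite form.

\paragraph{Randomized ensembles.}
Let $\bh=\frac1M\sum_{j=1}^Mh_j$ pick one of $M$ deterministic classifiers
uniformly. Take $n=M$ and $\alpha_k=(k-1)/M$. Then $m=n\bh(x')$ in the proof, so
the count is exact and no limit is needed:
\[
  \risk(\bh)=\frac1M\sum_{k=1}^M\risk\big(\ind{h_1+\dots+h_M\ge k}\big).
\]
One of these $M$ voting rules is therefore at least as robust as the ensemble.

\paragraph{Input noise injection.}
Let $\bh(x)=\mathbb{P}_\eta(h_0(x+\eta)=1)$ for a deterministic classifier $h_0$
on $\mathbb{R}^d$. Then $h^\alpha$ is the randomized smoothing of
$h_0$~\cite{cohen}, with threshold $\alpha$ in place of $1/2$. By
\eqref{eq:grid}, one of the thresholds $1/n,2/n,\dots,1$ has risk at most
$\risk(\bh)+1/n$. This list does not depend on $h_0$, the noise, $\rho$ or
$\epsilon$.

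\section{Conclusion and Future Work}

The derandomization theorem of~\cite{source} follows from the fact that a finite
chain of sets contains its union. Counting that union gives \eqref{eq:grid}, and
the integral identity is its limit.

\paragraph{More than two classes.}
With three or more labels, randomization can strictly lower the optimal
risk~\cite{graph,zhang}, so no general analogue of Theorem~\ref{thm:main} exists.
It would be interesting to describe the multiclass classifiers that are mixtures
of deterministic ones whose fooled sets are nested at every data point.

\appendix

\section{When the Risks Are Defined}\label{app:meas}

This appendix concerns the convention of Remark~\ref{rem:meas}, which is needed
to state \eqref{eq:source} whichever proof is used.

\paragraph{Borel classifiers.}
Suppose that $\cX$ and $g:\cX\to[0,1]$ are Borel, and that $\rho$ is the
completion of a Borel measure. For each $c$, the set
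$\{(x,y):\loss((x,y),g)>c\}$ is the projection of the Borel set
\[
  \{(x,y,x')\in\cX\times\{0,1\}\times\cX:\|x'-x\|\le\epsilon,\ |g(x')-y|>c\}.
\]
It is therefore analytic, and analytic sets are measurable for the completion of
every Borel probability measure~\cite[Corollary~7.42.1]{bertsekas}. This standard
argument applies to $g=\bh$ and to each $g=h^\alpha$ when $\bh$ is Borel.

\paragraph{Classifiers with a measurable loss.}
Suppose only that $L(x,y)=\loss((x,y),\bh)$ is $\rho$-measurable. By the
definitions, $\loss((x,y),h^\alpha)$ is $1$ if $L(x,y)>|\alpha-y|$ and is $0$ if
$L(x,y)<|\alpha-y|$. The sets $\{(x,y):L(x,y)=|\alpha-y|\}$, $\alpha\in[0,1]$,
are pairwise disjoint, so all but countably many are null. As $\rho$ is complete,
$r(\alpha)=\risk(h^\alpha)$ is defined on a set $D\subseteq[0,1]$ with countable
complement. The proof of \eqref{eq:grid} applies unchanged to thresholds in $D$.
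Taking the infimum and the supremum of $r$ over the part of $D$ in each cell gives
two step functions that enclose $r$ on $D$ and have integrals within $1/n$ of
$\risk(\bh)$. Since $n$ is arbitrary, $r$ is Lebesgue integrable and
\eqref{eq:main} holds, with the infimum taken over $D$.

\end{document}
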